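# Joint Between-Within Volumes: Extending the Energy Inequality from Distances to Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend the energy inequality of Székely and Rizzo from the distance between two random points to the $k$th intrinsic volume of the convex hull of $n\ge k+1$ independent random points in a Euclidean or separable Hilbert space. For distributions with finite moments of order $\alpha$, the expected $\alpha$ power of this volume is at least the geometric mean of the $n$ corresponding within-population values, and at least their arithmetic mean when $k=1$. This holds for $0<\alpha\le2$ if $n=k+1$, and for $0<\alpha\le1$ if $n\ge k+2$. Both ranges are best possible for every $k\ge2$. When $\alpha<2$ and no distribution lies in a flat of dimension $k-1$, equality holds exactly when all the distributions coincide. The energy inequality is the case $n=2$, $k=1$. As an application, for $1\le k\le d$ and $n\ge k+1$, the uniform distribution on the sphere is the only distribution in the unit ball of $\mathbb R^d$ that maximizes the expected $k$th intrinsic volume of the convex hull of a random sample of size $n$.

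**Keywords:** Energy distance; Random polytope; Intrinsic volume; Alexandrov–Fenchel inequality; Lorentzian polynomial.

## 1. Introduction

This paper concerns the problem of deciding whether several multivariate populations are identical, by comparing dispersion between the populations with dispersion within them. Székely and Rizzo (2005, Theorem 2) based their extension of Ward's clustering method on a comparison of this kind. Let $\mathbf X,\mathbf X',\mathbf Y,\mathbf Y'$ be independent random vectors in $\mathbb R^d$ with finite moments of order $\alpha\in(0,2]$, where a prime denotes a copy. Then

$$\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y)=2E\|\mathbf X-\mathbf Y\|^\alpha-E\|\mathbf X-\mathbf X'\|^\alpha-E\|\mathbf Y-\mathbf Y'\|^\alpha\ge0. \tag{1}$$

Equality characterizes equal distributions if $\alpha<2$, and equal means if $\alpha=2$.

The distance between two points is the length of their convex hull. We show that the inequality and both equality statements have counterparts when length is replaced by area, volume, or any other intrinsic volume. For $\alpha\le 1$ the number of points can be arbitrarily large. The moment condition remains that of (1).

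Most work on (1) retains a kernel in two variables. Lyons (2013, 2014) treats Hilbert spaces, hyperbolic spaces, and other spaces of strong negative type. Sejdinovic, Sriperumbudur, Gretton, and Fukumizu (2013) identify such distances with kernel discrepancies. Naor and Oleszkiewicz (2019) study the constant that must replace 2 in Banach spaces. Modeste and Dombry (2024) and Colasanto, Focardi, Fornasier, and Mattesini (2026) compare $\mathcal E^{(\alpha)}$ with Wasserstein distances.

The closest earlier results concern simplices. The expected volume of a random simplex with $d+1$ vertices in $\mathbb R^d$ is, up to a constant, a mixed volume of lift zonoids (Vitale 1991; Koshevoy and Mosler 1998). In that case, with $\alpha=1$, our theorem follows from classical convex geometry. For other simplices and exponents, the inequality, without its equality case, can be obtained from the results on powers of determinants of Anari, Liu, Oveis Gharan, and Vinzant (2024) and Brändén and Huh (2020). The case $k=1$ is elementary, and on the line it is close to the comparison of extreme order statistics in Sen (1970).

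To our knowledge, the inequality for convex hulls of arbitrarily many points with $k\ge2$ is new, as are the general equality statement and the exact range of exponents. The main step is to express the volume of a hull, regarded as a function of two of its points, as a mixed volume. The resulting between-within functional has the following properties, under conditions stated in the sections indicated:

- it is nonnegative, and for $\alpha<2$ it vanishes only for identical distributions (2.1);
- its range of exponents cannot be enlarged when $k\ge2$ (2.1);
- its sample version is consistent (2.2);
- it yields strict concavity under mixing of populations (2.3).

Section 3 gives three applications. The main proofs are in the Appendix.

Throughout, $H$ is a separable real Hilbert space of dimension $d\le\infty$, and $k,n$ are integers with $1\le k\le d$ and $n\ge k+1$. The $k$th intrinsic volume $V_k$ of a polytope is normalized to equal ordinary $k$-dimensional volume on polytopes of dimension $k$. It does not depend on the ambient space, and it is positive exactly when the polytope has dimension at least $k$ (Schneider 2014, Chapters 4 and 5). We also use the following conventions:

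- a $j$-flat is an affine subspace of dimension $j$;
- a nonnegative measure is *$k$-spanning* if it is not concentrated on a $(k-1)$-flat;
- $\mu[j]$ stands for the argument $\mu$ repeated $j$ times.

## 2. The Between-Within Volume Inequality

### 2.1 Definitions and Main Results

For $\alpha>0$ and distributions $\mu_1,\dots,\mu_n$ on $H$, put

$$\Phi(\mathbf x_1,\dots,\mathbf x_n)=V_k(\operatorname{conv}\{\mathbf x_1,\dots,\mathbf x_n\})^\alpha,\qquad M(\mu_1,\dots,\mu_n)=\int\Phi\,d\mu_1\cdots d\mu_n. \tag{2}$$

Thus $M$ measures dispersion between populations, with one observation drawn from each. Dispersion within the population $\mu$ is $W(\mu)=M(\mu[n])$. It is positive exactly when $\mu$ is $k$-spanning.

**Remark 1.** The convex hull lies in the zonotope $\sum_i[\mathbf 0,\mathbf x_i]$. The $k$th intrinsic volume of this zonotope is the sum of the volumes of the parallelotopes spanned by $k$ of the $\mathbf x_i$. Therefore

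$$\Phi(\mathbf x_1,\dots,\mathbf x_n)\le\prod_{i=1}^n(1+\|\mathbf x_i\|)^\alpha, \tag{3}$$

and moments of order $\alpha$ make $M$ finite for all $k$ and $n$.

We begin with ordinary volume and $\alpha=1$.

**Theorem 1.** *Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge d+1$, be independent random vectors in $\mathbb R^d$ with finite first moments, none concentrated on a hyperplane. Let $\mathbf X_{i1},\dots,\mathbf X_{in}$ be independent copies of $\mathbf X_i$. Then*

$$E\operatorname{vol}\operatorname{conv}\{\mathbf X_1,\dots,\mathbf X_n\}\ \ge\ \prod_{i=1}^n\big(E\operatorname{vol}\operatorname{conv}\{\mathbf X_{i1},\dots,\mathbf X_{in}\}\big)^{1/n}, \tag{4}$$

*with equality if and only if $\mathbf X_1,\dots,\mathbf X_n$ have the same distribution.*

*Proof.* On the line there is a direct argument. If $F_i$ is the distribution function of $X_i$, the left side of (4) is

$$\int_{\mathbb R}\Big(1-\prod_iF_i-\prod_i(1-F_i)\Big)dt\ \ge\ \frac1n\sum_i\int_{\mathbb R}\big(1-F_i^n-(1-F_i)^n\big)dt,$$

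by the inequality of arithmetic and geometric means. Equality requires $F_1=\dots=F_n$. A second use of the same inequality gives (4). For $d\ge2$ the statement is the case $k=d$, $\alpha=1$ of Theorem 2. □

For the general result, define

$$\mathcal E^{(\alpha)}_{n,k}(\mu_1,\dots,\mu_n)=\begin{cases}nM(\mu_1,\dots,\mu_n)-\sum_{i=1}^nW(\mu_i),&k=1,\\[4pt] nM(\mu_1,\dots,\mu_n)-n\prod_{i=1}^nW(\mu_i)^{1/n},&k\ge2,\end{cases} \tag{5}$$

and

$$\alpha^*=\begin{cases}2,&n=k+1,\\1,&n\ge k+2.\end{cases}$$

The functional $\mathcal E^{(\alpha)}_{2,1}$ is exactly the one in (1).

**Theorem 2.** *Let $0<\alpha\le\alpha^*$, and let $\mu_1,\dots,\mu_n$ be distributions on $H$ with finite moments of order $\alpha$. In (ii) and (iii), if $k\ge2$, assume also that $M(\mu_1,\dots,\mu_n)>0$.*

*(i) $\mathcal E^{(\alpha)}_{n,k}(\mu_1,\dots,\mu_n)\ge0$.*

*(ii) If $\alpha<2$, equality holds in (i) if and only if $\mu_1=\dots=\mu_n$.*

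*(iii) Let $\alpha=2$, so that $n=k+1$. For $k=1$, equality holds if and only if the means agree. For $k\ge2$, it holds if and only if both the means and the covariance operators agree.*

By (i), the condition $M>0$ holds whenever every $\mu_i$ is $k$-spanning. The next result shows that the drop in $\alpha^*$ from 2 to 1 is necessary.

**Theorem 3.** *For every $k\ge2$, $n\ge k+1$, and $\alpha>\alpha^*$, there are finitely supported distributions on $\mathbb R^k$ with $\mathcal E^{(\alpha)}_{n,k}(\mu_1,\dots,\mu_n)<0$.*

Theorems 2 and 3 are proved in the Appendix.

**Remark 2.** Neither mean in (5) can be replaced by a power mean of higher order. To see this, let $\mu_2,\dots,\mu_n$ be the point mass at $\mathbf 0$. If $k\ge2$ and $\mu_1$ is $k$-spanning, then $M=0$, while every power mean of the $W(\mu_i)$ of positive order is positive. If $k=1$, let $\mu_1$ put mass $\eta$ at a unit vector and the rest at $\mathbf 0$. Then $M=\eta$, while the power mean of order $r>1$ is asymptotic to $n^{1-1/r}\eta$ as $\eta\to0$.

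Uniform distributions on finite sets give the version for clusters.

**Corollary 1.** *Let $0<\alpha\le\alpha^*$ with $\alpha<2$. Let $A_1,\dots,A_n$ be finite subsets of $H$, none contained in a $(k-1)$-flat. Then (5), evaluated at the uniform distributions on the $A_i$, is nonnegative, and it is zero exactly when $A_1=\dots=A_n$.*

An argument may be repeated, so two clusters can be compared using any $n\ge k+1$.

### 2.2 Statistical Consistency

Let $\hat\mu_i$ be the empirical distribution of a random sample from $\mu_i$, where $\mu_i$ has a finite moment of order $\alpha$. Apply the strong law to a countable convergence determining family of functions. Almost surely, $(1+\|\mathbf x\|)^\alpha\hat\mu_i$ converges weakly to $(1+\|\mathbf x\|)^\alpha\mu_i$ as the sample size grows, and so the products of these measures converge weakly as well.

The ratio of the two sides of (3) is bounded and continuous. Hence, as all sample sizes tend to infinity,

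$$\mathcal E^{(\alpha)}_{n,k}(\hat\mu_1,\dots,\hat\mu_n)\to\mathcal E^{(\alpha)}_{n,k}(\mu_1,\dots,\mu_n)\quad\text{almost surely.}$$

Under the conditions of Theorem 2(ii), the limit is zero for identical populations and positive otherwise.

### 2.3 Pairwise Form and Mixtures

Theorem 2 is derived from an inequality in which only two populations vary. For $k\ge2$ it has the form of the Alexandrov–Fenchel inequality.

**Proposition 1.** *Let $0<\alpha\le\alpha^*$, and let $\mu,\nu,\mu_3,\dots,\mu_n$ be distributions with finite moments of order $\alpha$. Write $B(\cdot,\cdot)=M(\cdot,\cdot,\mu_3,\dots,\mu_n)$. Then*

$$2B(\mu,\nu)\ge B(\mu,\mu)+B(\nu,\nu)\qquad\text{if }k=1, \tag{6}$$

$$B(\mu,\nu)^2\ge B(\mu,\mu)\,B(\nu,\nu)\qquad\text{if }k\ge2. \tag{7}$$

*More strongly, for $k\ge2$, the form $B$ is not positive definite on any two-dimensional space of finite signed measures with finite moments of order $\alpha$.*

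The proof is in the Appendix. Theorem 2 in turn describes the effect of pooling two populations.

**Corollary 2.** *Let $0<\alpha\le\alpha^*$ with $\alpha<2$. Then $W^{1/n}$ is strictly concave on the set of $k$-spanning distributions with finite moments of order $\alpha$.*

*Proof.* Let $\mu\ne\nu$, $a=W(\mu)^{1/n}$, and $b=W(\nu)^{1/n}$. Theorem 2 gives

$$M(\mu[j],\nu[n-j])>a^jb^{n-j},\qquad 0<j<n. \tag{8}$$

For $k=1$ this also uses the inequality of arithmetic and geometric means. The binomial expansion now gives $W(t\mu+(1-t)\nu)>(ta+(1-t)b)^n$ for $0<t<1$. □

## 3. Applications

In this section $0<\alpha\le\alpha^*$ and $\alpha<2$, and all distributions have finite moments of order $\alpha$. The choice $\alpha=1$ is always allowed.

### 3.1 Affine Invariant Comparison of Clusters

The energy distance changes when one variable is rescaled, so data measured in different units are usually standardized first. Take instead $H=\mathbb R^d$ and $k=d$. For distributions not concentrated on hyperplanes, put

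$$R(\mu_1,\dots,\mu_n)=1-\frac{\prod_iW(\mu_i)^{1/n}}{M(\mu_1,\dots,\mu_n)}.$$

An invertible affine map multiplies all volumes by the same constant, so it leaves $R$ unchanged. By Theorem 2, $0\le R<1$, and $R=0$ only for identical distributions. The argument of Section 2.2 shows that the sample version converges almost surely to $R$. No covariance matrix is estimated, and none need exist.

### 3.2 Random Polytopes of Maximal Expected Volume

Consider the problem of choosing a distribution on a given set so that the convex hull of a sample is largest on average. Björck (1956) treated powers of the distance between two points. Bilyk, Ferizović, Glazyrin, Matzke, Park, and Vlasiuk (2023) studied simplices with vertices on the sphere, and found the maximizers of squared volume. Schütt and Werner (2003) found the best density on the boundary of a smooth convex body in the limit $n\to\infty$. The following result holds for every fixed $n\ge k+1$.

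**Corollary 3.** *Let $K\subset\mathbb R^d$ be compact and not contained in a $(k-1)$-flat. Exactly one distribution on $K$ maximizes $W$. If $K$ is the unit sphere, the maximizer is the uniform distribution. If $K$ is the unit ball and $\alpha\ge1$, the maximizer is again the uniform distribution on the sphere.*

*Proof.* The maximum is attained by weak compactness, and it is positive. Thus every maximizer is $k$-spanning, and Corollary 2 gives uniqueness. For the sphere or the ball, uniqueness forces invariance under orthogonal maps. This settles the case of the sphere.

For the ball, the maximizer is the law of $R\mathbf U$, where $\mathbf U$ is uniform on the sphere and $R\in[0,1]$ is independent of $\mathbf U$. For a nonempty polytope $C$ with support function $h_C$, the quantity $V_k(\operatorname{conv}(C\cup\{\mathbf x\}))$ is the integral of $\max(h_C(\mathbf u),\langle\mathbf x,\mathbf u\rangle)$ against a nonnegative measure that does not depend on $\mathbf x$. This is the mean width formula if $k=1$, and it follows from Lemma 2 of the Appendix, with $\mathbf y\in C$, if $k\ge2$.

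Consequently $\Phi$ is convex in each variable when $\alpha\ge1$. The function $r\mapsto E\Phi(r\mathbf U,\mathbf x_2,\dots,\mathbf x_n)$ is then even and convex, so its maximum on $[0,1]$ is attained at $r=1$. Replacing the $n$ radii by 1, one at a time, does not decrease the expectation. Uniqueness completes the proof. □

### 3.3 Characterization of a Distribution by Hull Volumes

For a $k$-spanning distribution $\mu$, let $O_\mu(\mathbf y)=M(\delta_{\mathbf y},\mu[n-1])$. When $k=d$, $n=d+1$, and $\alpha=1$, this is the function minimized by the median of Oja (1983). Koshevoy (2003) studied the extent to which it determines $\mu$.

**Corollary 4.** *If $\mu$ and $\nu$ are $k$-spanning and $O_\mu=O_\nu$, then $\mu=\nu$.*

*Proof.* By symmetry we may assume that $W(\mu)\le W(\nu)$. Integrating $O_\mu=O_\nu$ against $\mu$ gives $W(\mu)=M(\mu,\nu[n-1])$. If $\mu\ne\nu$, then (8) makes the right side larger than $W(\mu)^{1/n}W(\nu)^{1-1/n}\ge W(\mu)$, a contradiction. □

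## 4. Summary

The energy inequality is the first member of a family indexed by the number of points $n$ and the order $k$ of an intrinsic volume. The family needs only moments of order $\alpha$. Its members hold for $\alpha\le2$ in the case of simplices, and for $\alpha\le1$ in the case of larger hulls. For $\alpha<2$, equality characterizes identical populations among the $k$-spanning ones.

The range of exponents is exact for $k\ge2$ by Theorem 3. It is exact for $n=2$ by Remark 2 of Székely and Rizzo (2005). We have not determined the largest possible exponent when $k=1$ and $n\ge3$.

## APPENDIX

**Notation and Definitions.** Let $\mathcal M$ be the space of signed Borel measures $\sigma$ on $H$ with $\int(1+\|\mathbf x\|)^\alpha d|\sigma|<\infty$. The function $\Phi$ is continuous on $H^n$, since $\mathbf x_1,\dots,\mathbf x_n$ are congruent to the columns of the square root of their Gram matrix. By (3), $M$ extends to a symmetric multilinear form on $\mathcal M$. A point used as an argument denotes the point mass there. By dominated convergence, $M$ is jointly continuous in its point arguments. We use the same letter for a kernel and for the bilinear form obtained by integrating it.

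A symmetric bilinear form is *hyperbolic* if it is not positive definite on any two-dimensional subspace. For a matrix this means that at most one eigenvalue is positive. A symmetric matrix is *conditionally negative* if its quadratic form is nonpositive on vectors with sum zero; such a matrix is hyperbolic. A kernel has either property if all its finite matrices do.

Two elementary facts are used repeatedly.

**(A)** Suppose that $B$ is hyperbolic, $B(m,m)>0$, and $B(\sigma,m)=0$. Then $B(\sigma,\sigma)\le0$, and equality implies $B(\sigma,\cdot)=0$. Indeed, $B$ is negative semidefinite on $\{\tau:B(\tau,m)=0\}$, so the Cauchy–Schwarz inequality applies there. This subspace and $m$ span the whole space.

**(B)** Choose a dense sequence $\mathbf a_0=\mathbf 0,\mathbf a_1,\dots$ in $H$, and let $T_r\mathbf x$ be the first point nearest to $\mathbf x$ among $\mathbf a_0,\dots,\mathbf a_r$. Then $T_r\mathbf x\to\mathbf x$ and $\|T_r\mathbf x\|\le2\|\mathbf x\|$. Consider a continuous function bounded by a constant times $\prod_i(1+\|\mathbf x_i\|)^\alpha$. Its integral against a product of measures in $\mathcal M$ is the limit of its integrals against their finitely supported images under $T_r$. Positive definiteness of a $2\times2$ Gram matrix is an open condition. Therefore hyperbolicity of the forms below passes from finitely supported measures to $\mathcal M$. So does nonpositivity on measures of total mass zero.

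The first lemma collects known facts about kernels in two variables. For (a), see Berg, Christensen, and Ressel (1984, Chapter 3) and Bapat (1988). Part (b) is the equality case of (1) in Hilbert space; compare Lyons (2013).

**Lemma 1.** *(a) Let $0<\theta\le1$. If a nonnegative kernel is conditionally negative, or hyperbolic, then its pointwise $\theta$ power has the same property.*

*(b) Let $\sigma\in\mathcal M$ satisfy $\sigma(H)=0$ and $\iint\|\mathbf x-\mathbf y\|^\alpha d\sigma\,d\sigma=0$. If $0<\alpha<2$, then $\sigma=0$. If $\alpha=2$, then $\int\mathbf x\,d\sigma=\mathbf 0$.*

*Proof.* For $0<\theta<1$ and $s\ge0$,

$$s^\theta=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(1-e^{-ts})\,t^{-1-\theta}dt. \tag{9}$$

If $(a_{ij})$ is conditionally negative, then $(e^{-ta_{ij}})$ is positive semidefinite for $t>0$, by Schoenberg's theorem (Berg et al. 1984, Theorem 3.2.2). Together with (9), this proves the first case of (a).

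Now let $(a_{ij})$ be nonnegative and hyperbolic. Delete its zero rows and columns, and let $s_i>0$ be the row sums. If $\sum_ic_i=0$, then $(c_i/s_i)$ is orthogonal to $(1,\dots,1)$ for this matrix. By (A), $(a_{ij}/(s_is_j))$ is conditionally negative. Its $\theta$ power is therefore hyperbolic, and that power is congruent to $(a_{ij}^\theta)$.

For (b) with $\alpha=2$, the double integral equals $-2\|\int\mathbf x\,d\sigma\|^2$. For $\alpha<2$, formula (9) shows that it is a negative multiple of $\int_0^\infty Q_t\,t^{-1-\alpha/2}dt$, where

$$Q_t=\iint e^{-t\|\mathbf x-\mathbf y\|^2}d\sigma\,d\sigma=\sum_{l\ge0}\frac{(2t)^l}{l!}\Big\|\int\mathbf x^{\otimes l}e^{-t\|\mathbf x\|^2}d\sigma\Big\|^2\ge0.$$

Hence $Q_t=0$ for some $t>0$, and all moments of $e^{-t\|\mathbf x\|^2}\sigma$ vanish. Its Fourier transform can be expanded term by term, because $e^{\|\mathbf u\|\|\mathbf x\|-t\|\mathbf x\|^2}$ is bounded in $\mathbf x$. The transform is zero, so $\sigma=0$. □

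The next lemma connects convex hulls with mixed volumes, which we denote by $V(\cdot,\dots,\cdot)$. For $k=d$ it is an instance of the criteria of Chen (2019) and Bihan and Soprunov (2019) for a mixed volume to equal the volume of a convex hull. We give a direct proof.

**Lemma 2.** *Let $2\le k\le d<\infty$, let $C\subset\mathbb R^d$ be a nonempty polytope of any dimension, and let $L$ be a convex body. Put $C_{\mathbf x}=\operatorname{conv}(C\cup\{\mathbf x\})$ and $K=\operatorname{conv}(C\cup\{\mathbf x,\mathbf y\})$. Then*

$$V(K[k],L[d-k])=V(C_{\mathbf x},C_{\mathbf y},C[k-2],L[d-k]). \tag{10}$$

*Proof.* By continuity we may assume that $L$ is a polytope. For a polytope $P$, write $h_P$ for its support function and $P^{\mathbf u}$ for the face on which $\langle\cdot,\mathbf u\rangle$ is maximal. By Schneider (2014, Section 5.1),

$$V(P_1,\dots,P_d)=\frac1d\sum_{\|\mathbf u\|=1}h_{P_1}(\mathbf u)\,v(P_2^{\mathbf u},\dots,P_d^{\mathbf u}),$$

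where $v$ is the $(d-1)$-dimensional mixed volume, and only finitely many terms are nonzero. Moreover, $v$ vanishes if an argument repeated $j$ times has dimension less than $j$.

This gives a replacement rule. Suppose that $Q$ occurs at least $j$ times among $P_2,\dots,P_d$. Then $P_1$ may be replaced by any polytope whose support function agrees with $h_{P_1}$ at all $\mathbf u$ with $\dim Q^{\mathbf u}\ge j$. We apply the rule in three stages, noting that every vertex of $K$ lies in $C\cup\{\mathbf x,\mathbf y\}$.

First, a face $K^{\mathbf u}$ of dimension at least 2 has a vertex in $C$, so $h_K(\mathbf u)=h_C(\mathbf u)$. As long as three or more copies of $K$ remain, one can be replaced by $C$. The left side of (10) thus equals $V(K,K,C[k-2],L[d-k])$.

Second, a face $K^{\mathbf u}$ of dimension at least 1 has a vertex other than $\mathbf y$, so $h_K(\mathbf u)=h_{C_{\mathbf x}}(\mathbf u)$. One of the two remaining copies of $K$ can be replaced by $C_{\mathbf x}$.

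Third, a face $C_{\mathbf x}^{\mathbf u}$ of dimension at least 1 has a vertex in $C$. Then $\langle\mathbf x,\mathbf u\rangle\le h_C(\mathbf u)$, so $h_K(\mathbf u)=h_{C_{\mathbf y}}(\mathbf u)$. The last copy of $K$ can be replaced by $C_{\mathbf y}$. □

For a nonempty flat $G$ of finite dimension, let $p(\mathbf x)$ be $\mathbf x$ minus its orthogonal projection on $G$. Define

$$\begin{aligned}D_G(\mathbf x,\mathbf y)&=\big(\|p(\mathbf x)\|^2\|p(\mathbf y)\|^2-\langle p(\mathbf x),p(\mathbf y)\rangle^2\big)^{\alpha/2}\\&=\operatorname{dist}(\mathbf y,G)^\alpha\,\operatorname{dist}\big(\mathbf x,\operatorname{aff}(G\cup\{\mathbf y\})\big)^\alpha.\end{aligned} \tag{11}$$

**Lemma 3.** *For $0<\alpha\le2$, the kernel $\|\mathbf x-\mathbf y\|^\alpha$ is conditionally negative and $D_G$ is hyperbolic. For $0<\alpha\le\alpha^*$ and fixed $\mathbf z_1,\dots,\mathbf z_{n-2}$, the kernel $\Phi(\mathbf x,\mathbf y,\mathbf z_1,\dots,\mathbf z_{n-2})$ is conditionally negative if $k=1$, and hyperbolic if $k\ge2$.*

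*Proof.* By Lemma 1(a), it suffices to treat the largest exponent in each statement. Only finitely many points occur at a time, so we may assume $d<\infty$.

The kernel $\|\mathbf x-\mathbf y\|^2$ is conditionally negative. For $\alpha=2$, $D_G$ is a kernel of rank at most one minus a positive semidefinite kernel, so it is hyperbolic. These two facts also settle the case $n=k+1$. For $k\ge2$ in that case, the kernel is a nonnegative multiple of $D_G$, with $G=\operatorname{aff}\{\mathbf z_1,\dots,\mathbf z_{k-1}\}$.

Let $n\ge k+2$, $\alpha=1$, and $C=\operatorname{conv}\{\mathbf z_1,\dots,\mathbf z_{n-2}\}$. If $k=1$, the kernel is a positive multiple of the spherical average of $\max(h_{C_{\mathbf x}},h_{C_{\mathbf y}})$. It is conditionally negative because $\max(s,t)=(s+t+|s-t|)/2$ is.

If $k\ge2$, apply Lemma 2 with $L$ the unit ball. On points $\mathbf x_1,\dots,\mathbf x_N$ the kernel is a positive multiple of the matrix

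$$A_{ij}=V(C_{\mathbf x_i},C_{\mathbf x_j},C[k-2],L[d-k]).$$

The Alexandrov–Fenchel inequality (Schneider 2014, Theorem 7.3.1) states that $V(P,Q,\dots)^2\ge V(P,P,\dots)V(Q,Q,\dots)$ for nonempty compact convex sets, the other $d-2$ arguments being fixed. Applied to Minkowski combinations of the $C_{\mathbf x_i}$, it gives

$$A(\mathbf c,\mathbf 1)^2-A(\mathbf c,\mathbf c)A(\mathbf 1,\mathbf 1)\ge0$$

for all nonnegative vectors $\mathbf c$. The left side is unchanged when a multiple of $\mathbf 1$ is added to $\mathbf c$, so the inequality holds for all $\mathbf c$. If $A\ne0$, then $A(\mathbf 1,\mathbf 1)>0$, and $A$ is nonpositive on the hyperplane $A(\mathbf c,\mathbf 1)=0$. Hence $A$ is hyperbolic. □

Hyperbolicity is not preserved by sums, so Lemma 3 cannot simply be integrated when $k\ge2$. We use the following result of Brändén and Huh (2020, Definition 2.6, Corollary 2.11, and Theorem 2.25). Here $\mathbf e_i$ denotes a standard basis vector.

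**(C)** Let $f$ be a homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients, and let $J$ be the set of its exponent vectors. Suppose that:

1. whenever $\beta,\gamma\in J$ and $\beta_i>\gamma_i$, there is a $j$ with $\beta_j<\gamma_j$ and $\beta-\mathbf e_i+\mathbf e_j\in J$;
2. every partial derivative of $f$ of order $n-2$ has a hyperbolic Hessian.

Then $f$ is Lorentzian. In particular, the quadratic obtained by differentiating $f$ in any $n-2$ nonnegative directions has a hyperbolic Hessian.

**PROOF OF PROPOSITION 1.** For $k=1$, Lemma 3 and (B) give $M(\mu-\nu,\mu-\nu,\mathbf z_1,\dots,\mathbf z_{n-2})\le0$. Integration gives (6).

Let $k\ge2$. By (B), we may assume that all the measures involved are supported on one finite set $\{\mathbf x_1,\dots,\mathbf x_N\}$. Consider

$$f(t_1,\dots,t_N)=\sum_{i_1,\dots,i_n}\Phi(\mathbf x_{i_1},\dots,\mathbf x_{i_n})\,t_{i_1}\cdots t_{i_n}.$$

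There is nothing to prove if $f=0$. Lemma 3 is condition 2 of (C). An exponent vector $\beta$ of degree $n$ belongs to $J$ exactly when $\{\mathbf x_l:\beta_l>0\}$ spans a flat of dimension at least $k$.

To check condition 1, let $\beta'=\beta-\mathbf e_i$, and let $F$ be the flat spanned by $\{\mathbf x_l:\beta'_l>0\}$. If $\dim F\ge k$, any $j$ with $\beta_j<\gamma_j$ will do. Otherwise $\dim F=k-1$, and there is a $j$ with $\gamma_j>0$ and $\mathbf x_j\notin F$. Then $\beta'_j=0<\gamma_j$. Since $\beta'_i\ge\gamma_i$, we have $j\ne i$. Thus $\beta_j<\gamma_j$ and $\beta'+\mathbf e_j\in J$.

Differentiate $f$ in the directions given by the weights of $\mu_3,\dots,\mu_n$. The Hessian of the resulting quadratic is $n!$ times the matrix of $B$. Hence $B$ is hyperbolic by (C). If (7) failed, $B$ would be positive definite on the span of $\mu$ and $\nu$. □

The equality case rests on the next lemma. Its first step is the local argument familiar from Oppenheim (2018) and Shenfeld and van Handel (2019); see also Schneider (1988) for zonoids. The remaining steps lower the dimension of a flat until only distances between points are left.

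**Lemma 4.** *Let $k\ge2$ and $0<\alpha\le\alpha^*$. Suppose that $m\in\mathcal M$ is nonnegative and $k$-spanning, that $|\sigma|\le m$, and that*

$$M(\sigma,m[n-1])=M(\sigma[2],m[n-2])=0. \tag{12}$$

*If $\alpha<2$, then $\sigma=0$. If $\alpha=2$, the moments of $\sigma$ of orders 0, 1, and 2 vanish.*

*Proof.* Let $S$ be the support of $m$. By enlarging $H$, we may assume that there is a unit vector $\mathbf w$ orthogonal to $S$.

*Step 1.* We prove by induction on $j=0,\dots,n-1$ that

$$M(\sigma,\mathbf z_1,\dots,\mathbf z_j,m[n-1-j])=0\quad\text{for all }\mathbf z_1,\dots,\mathbf z_j\in S. \tag{13}$$

The case $j=0$ is in (12). Assume (13) for some $j\le n-2$. For $z=(\mathbf z_1,\dots,\mathbf z_j)\in S^j$, the form

$$B_z=M(\cdot,\cdot,\mathbf z_1,\dots,\mathbf z_j,m[n-2-j])$$

is hyperbolic by Proposition 1, and $B_z(\sigma,m)=0$. If $B_z(m,m)>0$, then $B_z(\sigma,\sigma)\le0$ by (A). If $B_z(m,m)=0$, then $B_z(\sigma,\sigma)=0$ because $|\sigma|\le m$.

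The continuous nonpositive function $z\mapsto B_z(\sigma,\sigma)$ has integral zero against $m^{\otimes j}$, by (12). It therefore vanishes on $S^j$.

When $B_z(m,m)>0$, (A) now gives $B_z(\sigma,\mathbf y)=0$ for every $\mathbf y$. When $B_z(m,m)=0$, continuity gives $B_z(m,\mathbf y)=0$ for $\mathbf y\in S$, and hence $B_z(\sigma,\mathbf y)=0$ for $\mathbf y\in S$. This proves (13) for $j+1$.

*Step 2.* We prove for $j=k-1,\dots,0$ that

$$\int\operatorname{dist}(\mathbf x,F)^\alpha d\sigma(\mathbf x)=0\quad\text{for every }j\text{-flat }F\text{ spanned by points of }S. \tag{14}$$

For $j=k-1$, choose $k$ points of $S$ that span $F$, and repeat one of them to obtain $n-1$ points. The volume of the simplex that they form with $\mathbf x$ is a positive multiple of $\operatorname{dist}(\mathbf x,F)$. So (14) follows from the last case of (13).

Assume (14) for some $j$ with $1\le j\le k-1$. Let $G$ be a $(j-1)$-flat spanned by points of $S$. By (11), $D_G(\sigma,\mathbf y)=0$ for all $\mathbf y\in S$, and thus $D_G(\sigma,m)=D_G(\sigma,\sigma)=0$. Also $D_G(m,m)>0$, since $S$ lies in no $j$-flat. Lemma 3, (A), and (B) give

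$$D_G(\sigma,\mathbf y)=0\quad\text{for all }\mathbf y\in H. \tag{15}$$

Take $\mathbf y=\mathbf z+\mathbf w$ with $\mathbf z\in G$. Then $D_G(\mathbf x,\mathbf y)=\operatorname{dist}(\mathbf x,G)^\alpha$ for $\mathbf x\in S$, which proves (14) for $j-1$.

*Step 3.* Let $D(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|^\alpha$. The case $j=0$ of (14) gives $D(\sigma,m)=D(\sigma,\sigma)=0$, while $D(m,m)>0$. By (A), $D(\sigma,t\mathbf w)=0$ for all $t>0$. Dividing by $t^\alpha$ and letting $t\to\infty$, we obtain $\sigma(H)=0$. Lemma 1(b) now gives $\sigma=0$ if $\alpha<2$, and $\int\mathbf x\,d\sigma=\mathbf 0$ if $\alpha=2$.

In the latter case, apply (15) with $G=\{\mathbf z\}\subset S$ and $\mathbf y=\mathbf z+\mathbf u$:

$$\int\big(\|\mathbf x-\mathbf z\|^2\|\mathbf u\|^2-\langle\mathbf x-\mathbf z,\mathbf u\rangle^2\big)d\sigma(\mathbf x)=0.$$

The first term has integral zero by (14). Since the moments of orders 0 and 1 vanish, $\int\langle\mathbf x,\mathbf u\rangle^2d\sigma=0$ for all $\mathbf u$. □

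**PROOF OF THEOREM 2.** If $k\ge2$ and some $W(\mu_i)$ is zero, then (i) is trivial. In this case $M>0$ excludes equality. For the inequality and the necessity of the equality conditions, we may therefore assume that every $\mu_i$ is $k$-spanning when $k\ge2$.

For nonnegative integer vectors $\beta$ with $\beta_1+\dots+\beta_n=n$, put $M_\beta=M(\mu_1[\beta_1],\dots,\mu_n[\beta_n])$. When $k\ge2$, every $M_\beta$ is positive. Indeed, we can choose $k+1$ affinely independent points successively from the supports of its first $k+1$ arguments, and then use continuity of $\Phi$. Define

$$g(\beta)=\begin{cases}M_\beta-\frac1n\sum_i\beta_iW(\mu_i),&k=1,\\[3pt]\log M_\beta-\frac1n\sum_i\beta_i\log W(\mu_i),&k\ge2.\end{cases}$$

Then $g(n\mathbf e_i)=0$ for each $i$. By Proposition 1,

$$2g(\beta)\ge g(\beta+\mathbf e_i-\mathbf e_j)+g(\beta-\mathbf e_i+\mathbf e_j)\qquad(i\ne j,\ \beta_i,\beta_j\ge1).$$

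Hence, if $\beta$ minimizes $g$, moving one unit between two positive coordinates of $\beta$ produces another minimizer. Repeated moves lead to some $n\mathbf e_i$, so the minimum is zero. The inequality $g(1,\dots,1)\ge0$ is statement (i).

Suppose now that $g(1,\dots,1)=0$, and fix $i\ne j$. Moving the units of all other coordinates to coordinate $i$ shows that $(n-1)\mathbf e_i+\mathbf e_j$ is a minimizer. Further moves from $i$ to $j$ give

$$g(l\mathbf e_i+(n-l)\mathbf e_j)=0,\qquad 0\le l\le n. \tag{16}$$

If $k\ge2$, put $\lambda=W(\mu_i)^{-1/n}\mu_i$ and $\lambda'=W(\mu_j)^{-1/n}\mu_j$. Equation (16) says that $M(\lambda[l],\lambda'[n-l])=1$ for all $l$. By multilinearity, (12) holds with $m=\lambda+\lambda'$ and $\sigma=\lambda-\lambda'$. Lemma 4 gives $\sigma(H)=0$, so $W(\mu_i)=W(\mu_j)$. It then gives $\mu_i=\mu_j$ for $\alpha<2$, and equal means and covariances for $\alpha=2$.

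If $k=1$, put $m=\mu_i+\mu_j$ and $\sigma=\mu_i-\mu_j$, and let $S$ be the support of $m$. Second differences in (16) give $M(\sigma[2],m[n-2])=0$. By Lemma 3 and continuity, $M(\sigma[2],\mathbf z_1,\dots,\mathbf z_{n-2})=0$ on $S^{n-2}$. The Cauchy–Schwarz inequality on measures of mass zero then gives

$$M(\sigma,\delta_{\mathbf y}-\delta_{\mathbf y'},\mathbf z_1,\dots,\mathbf z_{n-2})=0$$

for all $\mathbf y,\mathbf y'$. So the symmetric function $M(\sigma,\mathbf z_1,\dots,\mathbf z_{n-1})$ is constant on $S^{n-1}$. Taking all its points equal shows that $\int\|\mathbf x-\mathbf z\|^\alpha d\sigma(\mathbf x)$ is constant for $\mathbf z\in S$. Its integral against $\sigma$ is zero, and Lemma 1(b) gives the stated conditions.

Conversely, identical distributions give equality. If $\alpha=2$, then $\Phi$, as a function of any one variable, is a multiple of the squared distance to a flat. Its integral in that variable depends only on the mean and covariance. Thus equal means and covariances give $M=W(\mu_1)=\dots=W(\mu_n)$. Finally, for $k=1$ and $\alpha=2$, the functional (5) is twice the squared distance between the two means. □

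**PROOF OF THEOREM 3.** Let $m$ be uniform on the $k$ points of $T=\{\mathbf 0,\mathbf e_1,\mathbf e_3,\dots,\mathbf e_k\}$, and put $B=M(\cdot,\cdot,m[n-2])$. We first show that $B$ is not hyperbolic. For $u,v>0$, define

$$\mathbf x_{uv}=\frac{u\mathbf e_1+\mathbf e_2}{u+v},\qquad\varepsilon_{uv}=(u+v)^\alpha\delta_{\mathbf x_{uv}}.$$

Let $\mathbf x=\mathbf x_{uv}$, $\mathbf y=\mathbf x_{u'v'}$, and $c=1/[2(u+v)(u'+v')]$. The triangles with vertex sets $\{\mathbf 0,\mathbf x,\mathbf y\}$, $\{\mathbf e_1,\mathbf x,\mathbf y\}$, $\{\mathbf 0,\mathbf e_1,\mathbf x\}$, and $\{\mathbf 0,\mathbf e_1,\mathbf y\}$ have areas

$$c|u-u'|,\qquad c|v-v'|,\qquad c(u'+v'),\qquad c(u+v).$$

The area of the convex hull of four points in a plane is half the sum of the four triangle areas. Here it equals $c[\max(u,u')+\max(v,v')]$.

Adjoining $\mathbf e_3,\dots,\mathbf e_k$ to a convex set in this plane gives a body whose volume is $2/k!$ times the area. If one of these points is omitted, the volume is zero. Therefore

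$$(k!)^\alpha B(\varepsilon_{uv},\varepsilon_{u'v'})=P\,[\max(u,u')+\max(v,v')]^\alpha+Q\,\big(|u-u'|^\alpha+|v-v'|^\alpha\big). \tag{17}$$

Here $P$ is the probability that the set of values of $n-2$ draws from $m$ is $T$, and $Q$ is the probability that it is $T\setminus\{\mathbf e_1\}$. Always $Q>0$, and $P>0$ exactly when $n\ge k+2$.

Suppose that $n\ge k+2$ and $\alpha>1$. Take $\sigma=\varepsilon_{11}-\varepsilon_{12}-\varepsilon_{21}+\varepsilon_{22}$ and $\tau=\varepsilon_{22}$. Pairing with $\sigma$ cancels the second term of (17). It also cancels the first term when $u'=2$ or $v'=2$. Thus $B(\sigma,\tau)=0$, $B(\tau,\tau)>0$, and

$$(k!)^\alpha B(\sigma,\sigma)=P\,(2^\alpha-2\cdot3^\alpha+4^\alpha)>0.$$

Suppose next that $n=k+1$ and $\alpha>2$, so that $P=0$. Take

$$\tau=\sum_{u=1}^4\varepsilon_{u1},\qquad\sigma=\varepsilon_{11}-\varepsilon_{41}-(2^\alpha-1)(\varepsilon_{21}-\varepsilon_{31}).$$

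Then $B(\tau,\tau)>0$, and the symmetry $u\mapsto5-u$ gives $B(\sigma,\tau)=0$. Also

$$(k!)^\alpha B(\sigma,\sigma)=2Q\,[(2^\alpha-1)^2-3^\alpha]>0,$$

because $4^{\alpha/2}>1+3^{\alpha/2}$.

In both cases $B$ is positive definite on the span of $\sigma$ and $\tau$. Obtain $m'$ by adding to $m$ a small positive mass at each of the four points used. By continuity, $M(\cdot,\cdot,m'[n-2])$ is still positive definite on that span. Choose $\rho\ne0$ in the span with $M(\rho,m'[n-1])=0$. For small $t\ne0$, the measures $m'\pm t\rho$ are nonnegative, and

$$W(m'\pm t\rho)=W(m')+\tbinom n2t^2M(\rho[2],m'[n-2])+O(t^3)>W(m'). \tag{18}$$

Assume that (5) were nonnegative for all finitely supported distributions. By homogeneity and the binomial expansion,

$$W(\lambda+\lambda')^{1/n}\ge W(\lambda)^{1/n}+W(\lambda')^{1/n}$$

would hold for all finitely supported nonnegative measures. With $\lambda=m'+t\rho$ and $\lambda'=m'-t\rho$, this contradicts (18). □

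## References

ANARI, N., LIU, K., OVEIS GHARAN, S., and VINZANT, C. (2024), "Log-Concave Polynomials II: High-Dimensional Walks and an FPRAS for Counting Bases of a Matroid," *Annals of Mathematics, 199,* 259–299.

BAPAT, R.B. (1988), "Multinomial Probabilities, Permanents and a Conjecture of Karlin and Rinott," *Proceedings of the American Mathematical Society, 102,* 467–472.

BERG, C., CHRISTENSEN, J.P.R., and RESSEL, P. (1984), *Harmonic Analysis on Semigroups,* New York: Springer.

BIHAN, F., and SOPRUNOV, I. (2019), "Criteria for Strict Monotonicity of the Mixed Volume of Convex Polytopes," *Advances in Geometry, 19,* 527–540.

BILYK, D., FERIZOVIĆ, D., GLAZYRIN, A., MATZKE, R.W., PARK, J., and VLASIUK, O. (2023), "Optimal Measures for Multivariate Geometric Potentials," arXiv preprint.

BJÖRCK, G. (1956), "Distributions of Positive Mass, Which Maximize a Certain Generalized Energy Integral," *Arkiv för Matematik, 3,* 255–269.

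BRÄNDÉN, P., and HUH, J. (2020), "Lorentzian Polynomials," *Annals of Mathematics, 192,* 821–891.

CHEN, T. (2019), "Unmixing the Mixed Volume Computation," *Discrete and Computational Geometry, 62,* 55–86.

COLASANTO, F., FOCARDI, M., FORNASIER, M., and MATTESINI, F. (2026), "Sharp Rates of MMD Empirical Estimation with Power Kernels," arXiv:2605.18497.

KOSHEVOY, G. (2003), "Lift-Zonoid and Multivariate Depths," in *Developments in Robust Statistics,* Heidelberg: Physica-Verlag, 194–202.

KOSHEVOY, G., and MOSLER, K. (1998), "Lift Zonoids, Random Convex Hulls and the Variability of Random Vectors," *Bernoulli, 4,* 377–399.

LYONS, R. (2013), "Distance Covariance in Metric Spaces," *Annals of Probability, 41,* 3284–3305.

LYONS, R. (2014), "Hyperbolic Space Has Strong Negative Type," *Illinois Journal of Mathematics, 58,* 1009–1013.

MODESTE, T., and DOMBRY, C. (2024), "Characterization of Translation Invariant MMD on $\mathbb R^d$ and Connections with Wasserstein Distances," *Journal of Machine Learning Research, 25(237),* 1–39.

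NAOR, A., and OLESZKIEWICZ, K. (2019), "Moments of the Distance Between Independent Random Vectors," arXiv:1905.01274.

OJA, H. (1983), "Descriptive Statistics for Multivariate Distributions," *Statistics and Probability Letters, 1,* 327–332.

OPPENHEIM, I. (2018), "Local Spectral Expansion Approach to High Dimensional Expanders Part I: Descent of Spectral Gaps," *Discrete and Computational Geometry, 59,* 293–330.

SCHNEIDER, R. (1988), "On the Aleksandrov–Fenchel Inequality Involving Zonoids," *Geometriae Dedicata, 27,* 113–126.

SCHNEIDER, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.), Cambridge: Cambridge University Press.

SCHÜTT, C., and WERNER, E. (2003), "Polytopes with Vertices Chosen Randomly from the Boundary of a Convex Body," in *Geometric Aspects of Functional Analysis,* Lecture Notes in Mathematics 1807, Berlin: Springer, 241–422.

SEJDINOVIC, D., SRIPERUMBUDUR, B., GRETTON, A., and FUKUMIZU, K. (2013), "Equivalence of Distance-Based and RKHS-Based Statistics in Hypothesis Testing," *Annals of Statistics, 41,* 2263–2291.

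SEN, P.K. (1970), "A Note on Order Statistics for Heterogeneous Distributions," *Annals of Mathematical Statistics, 41,* 2137–2139.

SHENFELD, Y., and VAN HANDEL, R. (2019), "Mixed Volumes and the Bochner Method," *Proceedings of the American Mathematical Society, 147,* 5385–5402.

SZÉKELY, G.J., and RIZZO, M.L. (2005), "Hierarchical Clustering via Joint Between-Within Distances: Extending Ward's Minimum Variance Method," *Journal of Classification, 22,* 151–183.

VITALE, R.A. (1991), "Expected Absolute Random Determinants and Zonoids," *Annals of Applied Probability, 1,* 293–300.
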